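# A Convergence Theorem for the Committee Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A Committee Machine is classically trained by minimal change: after a mistake, the wrong Perceptrons nearest to the example are turned just enough to reach it. Mendelson and Nelken showed that when the change is bounded, this process may be trapped away from the correct states. We prove that for a teacher in general position there are no traps in dimension four or more. For every committee size, every bound on the change and every initial state, the student converges to the teacher almost surely, and its expected error after $n$ examples is of exact order $1/n$. The proof rests on the Borsuk–Ulam theorem. Examples show that convergence can fail in the plane, and for degenerate teachers in higher dimensions.

**Keywords:** learning processes, committee machine, Madaline, recurrence, Borsuk–Ulam theorem

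## 1 Introduction

The Perceptron convergence theorem raises an obvious question: does error correction also succeed in a network with hidden units? The simplest such network is the Committee Machine, which takes a majority vote of an odd number of Perceptrons. The student is told only the teacher's final decision, so it must guess which of its Perceptrons to correct. The classical choice is to correct those whose votes are easiest to reverse. It goes back to the Madaline rule of Ridgway (1962) and to Nilsson (1965), and is known as minimal disturbance or least action (Widrow and Lehr, 1990; Mitchison and Durbin, 1989). Since the guess can be wrong, a correction may move the student away from the teacher, and the proof of the Perceptron theorem breaks down.

Kim and Sompolinsky (1996) made minimal change the basis of on-line Gibbs learning and predicted asymptotic rates similar to those of batch learning. Their study of the Committee Machine was numerical (Kim and Sompolinsky, 1998). Mendelson (1998) proved almost sure convergence for a single Perceptron. Other positive results use different algorithms, such as spectral methods (Bunzmann et al., 2001) or learners that rely on a margin (Daniely et al., 2025).

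The closest earlier work is that of Mendelson and Nelken (2001). They reduced the recurrence of a target set to the study of the set $A$ of states from which the target is inaccessible. For two bounded change rules for the Committee Machine, they showed by a planar example that $A$ can have a non-empty interior. They concluded that the bound has to be chosen with care, according to a geometry which the learner may not know.

We show that for the same two rules $A$ is empty, provided that the dimension is at least four and the teacher is in general position. No tuning of the bound is needed. As a result, the student converges to the teacher almost surely from every initial state, with expected error of order $1/n$. We assume no margin and no surplus of hidden units, and the number of Perceptrons may be far larger than the dimension. To our knowledge, no such theorem was known even for three Perceptrons.

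The main idea is topological. The median of a family of linear forms is an odd continuous function. Hence, much as in the ham sandwich theorem, the boundary of any student Perceptron contains a point at which the remaining votes are balanced both in the student and in the teacher. If these ties are strict, then near that point both committees act as single Perceptrons, and the rule makes a correct Perceptron step. Most of the work goes into the degenerate states at which this picture fails. They cannot be discarded as a null set, since an orbit might converge to them.

After the general theory we present three examples. The first is the orthonormal teacher, for which the asymptotic error is at most a constant times the number of weights divided by the number of examples. The other two show that neither the restriction on the dimension nor the one on the teacher can be dropped.

## 2 General Theory

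We first fix notation. Let $K\ge3$ be odd. A state is an unordered $K$-tuple $X=\{x^1,\dots,x^K\}$ of vectors in the unit sphere $S^{d-1}$, with repetitions allowed. The state space is compact. The teacher is a state $T=\{t^1,\dots,t^K\}$. The hyperplane orthogonal to a vector is called its *wall*. Put
$$h_i(v)=\langle x^i,v\rangle,\qquad u_i(v)=\langle t^i,v\rangle ,$$
and let $m_X(v)$ and $m_T(v)$ be the medians of $(h_i(v))$ and $(u_i(v))$. The *votes* are the signs of the $h_i$ and $u_i$, and the majority decisions are $g_X=\operatorname{sgn}m_X$ and $g_T=\operatorname{sgn}m_T$.

The inputs are i.i.d. with law $\nu$ on $S^{d-1}$. An input $v$ is a *mistake* if $m_X(v)m_T(v)<0$, and the error $\varepsilon(X)$ is the $\nu$-measure of the set of mistakes. The vector $x^i$ is *wrong* on $v$ if $h_i(v)m_T(v)<0$, and its *distance* from $v$ is $|h_i(v)|$. On a mistake, the least number of wrong votes whose reversal corrects the decision is
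$$r=\frac12\Big(1+\Big|\sum_i\operatorname{sgn}h_i(v)\Big|\Big).$$
The $r$-th nearest wrong vector is at distance $|m_X(v)|$. To *move* a vector $x$ is to make the least change which brings its wall to $v$:
$$x\longmapsto\frac{x-\langle x,v\rangle v}{\sqrt{1-\langle x,v\rangle^2}} .\tag{1}$$

Fix $0<\delta\le1$, where $\delta=1$ imposes no bound. The two rules of Mendelson and Nelken (2001) act only on mistakes.

* **Rule I.** Move the nearest wrong vector, if its distance is at most $\delta$.
* **Rule II.** Move the $r$ nearest wrong vectors, if their distances are at most $\delta$.

Ties are broken arbitrarily. Inputs on a wall, or equal to some $\pm x^i$, have probability zero and are ignored. Everything below applies to both rules. We write $L(X,v)$ for the new state, $(X_n)$ for the process, and $PF(X)=\int F(L(X,v))\,d\nu(v)$.

A family of vectors in $\mathbb R^d$ is in *general position* if every subfamily with at most $d$ members is linearly independent.

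**Assumption 1.** *The dimension $d$ is at least $4$, the teacher is in general position, and $\nu$ has a density with respect to the uniform measure $\sigma$ which lies between two positive constants $p_-$ and $p_+$.*

Almost every teacher is in general position. The letters $c,C$ denote positive constants which may depend on $T,\nu,\delta$ and the rule, but not on the initial state.

**Theorem 2.1.** *Under Assumption 1, for every $\delta\in(0,1]$ and every initial state, $X_n\to T$ almost surely and*
$$\mathbb E\,\varepsilon(X_n)\le C/n\qquad(n\ge1).$$
*If $X_0\ne T$, then also $\mathbb E\,\varepsilon(X_n)\ge c/n$ for all large $n$.*

In particular, the expected number of mistakes among the first $n$ examples is $O(\log n)$.

Call an input $v$ *regular* for $X$ if it lies on no wall of $X$ or $T$, no $|h_i(v)|$ equals $\delta$ or $1$, and $h_i(v)\ne h_j(v)$ whenever $x^i\ne x^j$. The regular inputs form an open dense set of full measure. If $v$ is regular, a small perturbation of $(X,v)$ changes no vote and no comparison with $\delta$, and it changes the order of the wrong vectors only within groups that were equal. Since states are unordered, $L$ is continuous at $(X,v)$. By bounded convergence, $PF$ is continuous whenever $F$ is.

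**Definition 2.2.** *A set of states $A$ is invariant if $L(X,v)\in A$ whenever $X\in A$ and $v$ is regular for $X$.*

The heart of the paper is the following deterministic statement.

**Theorem 2.3.** *If $d\ge4$ and $T$ is in general position, then every non-empty closed invariant set contains $T$.*

The proof is given in the appendix and has two parts. First, a closed invariant set which avoids $T$ must contain a state whose vectors, together with the teacher's, are in general position. Second, from such a state the student vectors can be steered to the teacher vectors one at a time.

We also need estimates near the teacher. Let $\theta_i(X)$ be the smallest angle between $t^i$ and a vector of $X$, and put $D=\sum_i\theta_i$. Then $D$ is continuous and vanishes only at $T$. Let $\Pi_i$ be the open set of inputs on which the teacher's votes other than the $i$-th are non-zero and sum to zero. Let $\omega_i$ be the uniform probability measure on $S^{d-1}\cap(t^i)^\perp$, and let $\kappa$ be the density at $0$ of one coordinate under $\sigma$. Define
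$$a_i=\kappa\max_e\int_{\Pi_i}|\langle e,w\rangle|\,d\omega_i(w),\qquad b_i=\frac\kappa3\min_e\int_{\Pi_i}|\langle e,w\rangle|^3\,d\omega_i(w),$$
where $e$ ranges over the unit vectors orthogonal to $t^i$.

**Lemma 2.4.** *Under Assumption 1, every $b_i$ is positive, and on the whole state space*
$$cD\le\varepsilon\le p_+\sum_ia_i\theta_i+CD^2,\tag{2}$$
$$P\theta_i\le\theta_i-p_-b_i\theta_i^2+CD^3 .\tag{3}$$
*Moreover, there is $\rho>0$ such that*
$$P(D^3)\le D^3-cD^4\quad\text{on }\{D\le\rho\}.\tag{4}$$

This lemma is also proved in the appendix.

**Proof of Theorem 2.1:** Let $F=\min(D,\rho)^3$. By (4), $PF\le F-cF^{4/3}$ on $\{D\le\rho\}$. Elsewhere $PF\le\rho^3=F$. Thus the continuous functions $P^nF$ decrease with $n$.

We use compactness as in Mendelson and Nelken (2001). The set
$$A=\{X: P^nF(X)=\rho^3\text{ for all }n\ge0\}$$
consists of the states from which $\{D<\rho\}$ is inaccessible, and it is closed. If $X\in A$, then $L(X,v)\in A$ for almost every $v$, and by continuity for every regular $v$. Since $T\notin A$, Theorem 2.3 shows that $A$ is empty.

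The increasing open sets $\{P^nF<\rho^3\}$ therefore cover the state space, so $\max P^{n_0}F<\rho^3$ for some $n_0\ge1$. Together with the estimate on $\{D\le\rho\}$, this gives
$$P^{n_0}F\le F-cF^{4/3}\quad\text{everywhere.}$$
By Jensen's inequality, $\alpha_m=\mathbb EF(X_{mn_0})$ satisfies $\alpha_{m+1}\le\alpha_m-c\alpha_m^{4/3}$. As long as $\alpha_m$ is positive, $\alpha_m^{-1/3}$ thus increases by at least $c/3$ at each step. Since $\mathbb EF(X_n)$ is non-increasing and $D^3\le CF$,
$$\mathbb E\,D(X_n)^3\le Cn^{-3}.\tag{5}$$
The non-negative supermartingale $F(X_n)$ converges almost surely, and by (5) its limit is $0$. Hence $X_n\to T$. The upper bound on the error follows from (2) and (5).

For the lower bound, let $s>0$ be small, with $s\le D(X_0)$. If $D(X)<s$, every student vector is within angle $s$ of a teacher vector. A step which enters $\{D<s\}$ leaves some student vector orthogonal to the input $v$, so $|u_j(v)|<s$ for some $j$. This has probability at most $Cs$. Hence $\mathbb P(D(X_n)<s)\le Cns$. Take $s=1/(2Cn)$ and apply (2). ■

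The constant $C$ comes from compactness. The eventual learning curve, however, has an explicit bound which does not involve $\delta$.

**Corollary 2.5.** *Under Assumption 1, for every $\delta$ and every initial state,*
$$\limsup_{n\to\infty}\,n\,\mathbb E\,\varepsilon(X_n)\le\frac{p_+}{p_-}\sum_{i=1}^K\frac{a_i}{b_i}.$$

**Proof:** Let $\gamma_n=n\,\mathbb E\theta_i(X_n)$, which is bounded by (5). By (3), (5) and Jensen's inequality,
$$\gamma_{n+1}\le\gamma_n+\gamma_n(1-p_-b_i\gamma_n)/n+Cn^{-2}.$$
Fix $\lambda>1/(p_-b_i)$. For large $n$, the sequence decreases by at least a constant multiple of $1/n$ while it exceeds $\lambda$, and otherwise increases by $O(1/n)$. Thus $\limsup\gamma_n\le\lambda$. Now apply (2) and (5). ■

## 3 Examples

### 3.1 The orthonormal teacher

The standard teacher in the statistical mechanics of learning has orthonormal vectors and uniform inputs. In this case the asymptotic error is controlled by the number $Kd$ of weights.

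**Corollary 3.1.** *If $d\ge4$, the teacher is orthonormal and $\nu=\sigma$, then for every $\delta$ and every initial state,*
$$\limsup_{n\to\infty}\,n\,\mathbb E\,\varepsilon(X_n)\le18Kd .$$

**Proof:** Conditioned on $\Pi_i$, the measure $\omega_i$ is the law of $w=G/\|G\|$, where $G$ is a standard Gaussian vector in $(t^i)^\perp$ conditioned on its $K-1$ teacher coordinates having signs which sum to zero. Two of these signs have correlation $-1/(K-2)$. Hence the corresponding coordinates have covariance $-2/(\pi(K-2))$, and the covariance matrix of $G$ has eigenvalues in $[1-2/\pi,\,1+2/\pi]$.

Since $\|G\|$ is independent of $w$, we have $\mathbb E\langle e,w\rangle^2=\mathbb E\langle e,G\rangle^2/(d-1)$. Comparing the first and third absolute moments with the second gives
$$\frac{a_i}{b_i}\le3(d-1)\frac{(1+2/\pi)^{1/2}}{(1-2/\pi)^{3/2}}<18d .$$
Apply Corollary 2.5. ■

### 3.2 The plane

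When $d=2$, a teacher in general position can have a trap even if the change is not bounded.

**Example 3.2.** Write $v=(\cos\phi,\sin\phi)$, and let the Perceptron with parameter $\alpha$ vote $\operatorname{sgn}\sin(\phi-\alpha)$. Put $\eta=0.01$. The teacher with parameters $0,\ \pi+\eta,\ 2\eta$ decides $+$ on $(0,\eta)$, $-$ on $(\eta,2\eta)$, and $+$ on $(2\eta,\pi)$.

Take a student with parameters $\alpha,\ \pi/3,\ -\pi/3$, where $-\eta<\alpha<3\eta$. Its decision is that of its first Perceptron. Every mistake has $\phi\in(-\eta,3\eta)$ modulo $\pi$ and $r=1$. Thus only the first Perceptron moves, and $\alpha$ stays in $(-\eta,3\eta)$. At every step, the student errs either on all of $(0,\eta)$ or on all of $(\eta,2\eta)$. The same argument applies after a small perturbation of the teacher and the student.

### 3.3 A degenerate teacher

**Example 3.3.** Let $d\ge3$ and $\delta<1$, and fix a unit vector $e$. Choose $d$ independent unit vectors whose positive halfspaces intersect, on the sphere, inside the cap $\{\langle e,v\rangle<-\delta\}$. Let the teacher consist of these vectors and $d-1$ copies of $e$. Its decision differs from $\operatorname{sgn}\langle e,v\rangle$ exactly on that intersection and its antipode. The student consisting of $2d-1$ copies of $e$ has positive error. All its mistakes are at distance greater than $\delta$, so it never moves.

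## 4 Concluding Remarks

We showed that in dimension at least four, minimal change learns almost every Committee Machine from every initial state. The traps found by Mendelson and Nelken require either a low dimension or a degenerate teacher.

The case $d=3$ remains open, because our argument needs a common zero of three odd functions. We have not treated noisy teachers, or students of a different size from the teacher. Finally, the proof gives no effective bound on the length of the initial transient, which may be very long.

## A Appendix

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): *any $d-1$ or fewer odd continuous real functions on $S^{d-1}$ have a common zero.* We always apply it to three functions.

A point of a wall is *simple* if it lies on no other wall of the student or the teacher. Coinciding walls count as one.

**Lemma A.1.** *If a committee is in general position and $d\ge3$, each of its walls has a non-empty relatively open subset on which the other votes are non-zero and sum to zero.*

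**Proof:** The other walls cut the given wall in distinct hyperplanes. Join a generic point of the wall to its antipode by a path in the wall which crosses these hyperplanes one at a time. The sum of the other votes is even, changes by $2$ at each crossing, and ends at the negative of its initial value. Hence it vanishes somewhere. ■

### A.1 Reaching general position

Consider the indexed family of all $2K$ vectors of $X$ and $T$. Let $N(X)$ be the number of its dependent subfamilies with at most $d$ members. A minimal such subfamily is called a *circuit*.

**Lemma A.2.** *Under the assumptions of Theorem 2.3, a non-empty invariant set $A$ with $T\notin A$ contains a state with $N(X)=0$.*

**Proof:** Choose $X\in A$ which minimizes $N$. Choose $0<\eta<\delta$ so small that moving vectors at distance less than $\eta$ keeps every independent subfamily independent. Call a regular mistake $v$ *small* if $|m_X(v)|<\eta$. On a small mistake, both rules move a nearest wrong vector, and they move only vectors among the $r$ nearest.

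*Step 1. A small mistake moves either all members of a circuit or none.*

Suppose that a circuit $(y_a)_{a\in\mathcal C}$ has a non-empty proper subset $J$ of moved members. Its linear relation $\sum c_ay_a=0$ is unique up to scale, and $z=\sum_{a\in J}c_ay_a\ne0$ by minimality. Perturb $v$, without changing the moved set, so that it lies neither in the span of the circuit nor in $z^\perp$. Before normalization, a relation among the new vectors reads
$$\sum_{a\in\mathcal C}c'_ay_a-\Big\langle\sum_{a\in J}c'_ay_a,\,v\Big\rangle v=0 .$$
Both terms must vanish. The first gives $c'=\lambda c$, and the second gives $\lambda\langle z,v\rangle=0$, so $c'=0$. Thus $N(L(X,v))<N(X)$, a contradiction.

Equal student vectors will be called *copies*. A student vector is *bound* if it belongs to a circuit other than a pair of copies, and *free* otherwise. Copies of a bound vector are bound. So are two opposite student vectors, and any student vector equal to some $\pm t^j$. We may therefore speak of bound and free walls. A circuit other than a pair of copies contains no free vector and no two copies. Step 1 thus implies:

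> (∗) A small mistake which moves a bound vector $x$ also moves a bound vector not equal to $x$.

We deduce:

> (∗∗) If $g_X$ changes across a bound wall at a simple point, then $g_X=g_T$ on both sides near that point.

Indeed, suppose that one side consists of mistakes. The wrong vectors belonging to the wall are copies of a single vector. Reversing their votes corrects the decision, so there are at least $r$ of them. A regular mistake close enough to the point is then small and moves only such copies, contrary to (∗).

*Step 2. Some teacher wall is not a student wall.*

Otherwise, after relabelling, $x^j=\pm t^j$ for all $j$. Since $X\ne T$, we have $x^i=-t^i$ for some $i$. By Lemma A.1 applied to $X$, this wall has a simple point near which $g_X=-\operatorname{sgn}u_i$. There $g_T$ is a non-decreasing function of $\operatorname{sgn}u_i$, which contradicts (∗∗).

Fix $k$ such that the wall of $t^k$ is not a student wall.

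*Step 3. Every student vector is free.*

Suppose that $x$ is bound. Let $Y_\pm$ be the closure of $\{v\in S^{d-1}:\pm m_X(v)>0\}$. These two sets cover the sphere, and $Y_-=-Y_+$. Hence
$$\psi(v)=\operatorname{dist}(v,Y_-)-\operatorname{dist}(v,Y_+)$$
is odd, continuous, and zero exactly on $Y_+\cap Y_-$. By the Borsuk–Ulam theorem there is $v_0$ with
$$\langle x,v_0\rangle=u_k(v_0)=\psi(v_0)=0 .$$
In particular, $g_X$ takes both signs in every neighborhood of $v_0$.

A dependent family in $v_0^\perp$ contains a circuit, since $v_0^\perp$ has dimension $d-1$. Therefore the teacher vectors orthogonal to $v_0$ are independent. Let $I\ni k$ be their set of indices, and let $E$ be the span of these vectors and of the bound vectors orthogonal to $v_0$. For the same reason, the distinct free vectors $y_1,\dots,y_f$ orthogonal to $v_0$ are independent modulo $E$.

Write the inputs near $v_0$, up to normalization, as $v_0+\xi$ with $\xi\perp v_0$. The projection $\zeta$ of $\xi$ on $E$ and the numbers $\langle y_j,\xi\rangle$ can be prescribed independently. Off the walls, the decisions have the form $g_X(\zeta,s)$ and $g_T(\zeta)$, where $s_j=\operatorname{sgn}\langle y_j,\xi\rangle$. They are unchanged by positive scaling of $\zeta$, so we regard them as defined on $E$ minus finitely many hyperplanes. Recall that removing finitely many subspaces of codimension two does not disconnect a connected open set. There are two cases.

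*(a) For some $s$, the function $g_X(\cdot,s)$ is not constant.* Then it changes across a bound wall at a simple point. By (∗∗), it equals $g_T$ on both sides of every such point. So $g_T$ is not constant on $E$, and there is $1\le q\le|I|$ such that $g_T=\pm1$ on $Q_\pm$, where
$$Q_+=\{\zeta:u_j(\zeta)>0\text{ for at least }q\text{ indices }j\in I\},$$
$$Q_-=\{\zeta:u_j(\zeta)<0\text{ for at least }|I|-q+1\text{ indices }j\in I\}.$$
Both sets are open. They are connected, as one sees by increasing, or decreasing, the independent coordinates $u_j$. By (∗∗), $g_X(\cdot,s)$ does not change at any simple point inside either set. It is therefore constant on each, and so equals $g_T$. But $g_T$ changes across $\{u_k=0\}$ where exactly $q-1$ of the other $u_j$, $j\in I$, are positive. This is impossible, because $\{u_k=0\}$ is not a student wall.

*(b) The function $g_X$ depends only on $s$.* It is non-constant and non-decreasing in $s$. After relabelling, we can fix $s_2,\dots,s_f$ so that $g_X=s_1$.

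We claim that the wall of $x$ has a simple point in $E$ on one side of which $x$ is wrong. Otherwise $g_T=\operatorname{sgn}\langle x,\cdot\rangle$ near every such point. Then the wall is that of some $t^l$ with $l\in I\setminus\{k\}$, and the other teacher votes are tied at all these points. This is impossible, since we can reverse the sign of $u_k$ while keeping the remaining teacher votes.

Now choose a regular input with $\zeta$ on that side of the point, with the fixed signs $s_2,\dots,s_f$, and with $s_1=-g_T(\zeta)$. Arrange that $|\langle x,v\rangle|<|\langle y_1,v\rangle|$, and that both numbers are smaller than $\eta$ and than the distances to all other student walls. This input is a mistake, and $r$ is at most the number of copies of $y_1$. The nearest wrong vectors are the copies of $x$, followed by the copies of $y_1$. So the mistake is small, moves a copy of $x$, and moves no different bound vector. This contradicts (∗).

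*Step 4. There are no copies.*

Suppose that the largest multiplicity of a student vector is $a\ge2$, attained by $y$. By the Borsuk–Ulam theorem there is $v_0$ with
$$\langle y,v_0\rangle=m_X(v_0)=m_T(v_0)=0 .$$
By Step 3, the teacher vectors and the distinct student vectors orthogonal to $v_0$ are jointly independent. Their signs near $v_0$ can thus be prescribed at will.

Let $S$ be the sum of the student's votes other than those of the copies of $y$. By parity, $S\ne\pm a$. Since $m_X(v_0)=0$, we have $S-a<0$ when all the prescribed student signs are negative, and $S+a>0$ when they are all positive. Reversing one sign changes $S$ by at most $2a$. Hence some choice gives $|S|<a$. Passing to the antipode if necessary, we may assume that $0\le S<a$.

Take all the prescribed teacher signs positive. Since $m_T(v_0)=0$, this makes $g_T=+1$. Finally, take $\langle y,v\rangle$ negative and sufficiently close to zero. We obtain a small mistake on which the copies of $y$ are nearest, and
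$$r=(a-S+1)/2\le(a+1)/2<a .$$
Some copies of $y$ move and others do not, which contradicts Step 1.

By Steps 3 and 4, no circuit contains a student vector. The teacher alone contains no circuit, so $N(X)=0$. ■

### A.2 Steering one Perceptron

Fix an index $i$, and write $X[y]$ for the state obtained from $X$ by replacing $x^i$ with $y$.

**Lemma A.3.** *Under the assumptions of Theorem 2.3, let $A$ be closed and invariant, and let $X\in A$ satisfy $N(X)=0$. Then $t^i$ belongs to the closure $R$ of*
$$R_0=\{y\in S^{d-1}:X[y]\in A,\ N(X[y])=0\}.$$

**Proof:** Let $\Omega\subset\mathbb R^d$ be the open cone on which $m_T>0$ and the student's votes other than the $i$-th are non-zero and sum to zero. It does not depend on $y$.

*Step 1. If $y\in R$ and $v\in\Omega\cap y^\perp$ is a unit vector, then $y\cos s+v\sin s\in R$ for all small $s>0$.*

We have $X[y]\in A$, because $A$ is closed. For small $s>0$ and unit $v'\in y^\perp$ near $v$, the input $v'\cos s-y\sin s$ lies in $\Omega$. It is a mistake for $X[y]$ with $r=1$, and $y$ is the nearest wrong vector. By (1), $y$ moves to $y'=y\cos s+v'\sin s$.

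Both the input and $y'$ depend on $(s,v')$ through local homeomorphisms. So for a dense set of these pairs, the input is regular and $N(X[y'])=0$. For such pairs $y'\in R_0$, and the claim follows.

Let $y^*$ maximize $\langle y,t^i\rangle$ on $R$, and suppose that $y^*\ne t^i$. Since $x^i\in R$ and $x^i\ne-t^i$, also $y^*\ne-t^i$. Put $\ell=\langle y^*,\cdot\rangle$. By Step 1 and maximality,
$$\ell\ \text{ has no zero on }\ \Omega^+=\Omega\cap\{u_i>0\}.\tag{6}$$

*Step 2. The vector $y^*$ lies in the span of two other student vectors.*

Let $\mu_X$ be the average of the two middle values of $(h_j)_{j\ne i}$, and define $\mu_T$ likewise from $(u_j)_{j\ne i}$. Both functions are odd and continuous. By the Borsuk–Ulam theorem there is $v_0$ with
$$\ell(v_0)=\mu_X(v_0)=\mu_T(v_0)=0 .$$
Replacing $v_0$ by $-v_0$ if necessary, assume that $u_i(v_0)\ge0$. Put
$$Z=\{j\ne i:h_j(v_0)=0\},\qquad I=\{j\ne i:u_j(v_0)=0\}.$$

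Near $v_0$ and off the walls, the student's other votes are tied exactly when a certain number $q$ of the $h_j$, $j\in Z$, are positive. If $Z$ is empty, then $q=0$. Otherwise both middle values at $v_0$ are zero. Fewer than $(K-1)/2$ of the values are then positive and fewer than $(K-1)/2$ are negative, so $1\le q\le|Z|-1$. Define $q'$ in the same way for the teacher and $I$.

Consider the forms $h_j$ for $j\in Z$, the forms $u_j$ for $j\in I$, and also $u_i$ if $u_i(v_0)=0$. Their vectors lie in $v_0^\perp$ and are independent, because $N(X)=0$. Extend these forms to a system of coordinates on $v_0^\perp$. For $J\subset Z$ with $|J|=q$, let $U_J$ be the set of $\xi\in v_0^\perp$ such that

* $h_j(\xi)>0$ for $j\in J$, and $h_j(\xi)<0$ for $j\in Z\setminus J$;
* at least $q'$ of the $u_j(\xi)$, $j\in I$, are positive;
* $u_i(\xi)>0$, in case $u_i(v_0)=0$.

Each $U_J$ is non-empty, open and connected. If $\xi\in U_J$, then $v_0+\tau\xi\in\Omega^+$ for small $\tau>0$. By (6), $\ell$ has a constant non-zero sign on each $U_J$.

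By the bounds on $q$ and $q'$, the closure of $\bigcup_JU_J$ contains both directions of every coordinate axis, except for the $u_i$-axis when $u_i(v_0)=0$. If $\ell$ had the same sign on all the $U_J$, it would vanish on all these axes. Since $y^*$ is a unit vector in $v_0^\perp$, this would force $u_i(v_0)=0$ and $y^*=\pm t^i$, which was excluded. So both signs occur.

Any two $q$-subsets of $Z$ are joined by a chain of single exchanges. Hence there are $J$ and $J'$, differing by the exchange of two indices $j,l$, with $\ell>0$ on $U_J$ and $\ell<0$ on $U_{J'}$. Then $\ell$ vanishes on their common face, which is defined by $h_j=h_l=0$ and the remaining conditions above. This face is non-empty and open in $v_0^\perp\cap M^\perp$, where $M=\operatorname{span}(x^j,x^l)$. Since also $\ell(v_0)=0$, we get $y^*\in M$.

We record two facts for the last step. First, let $W$ be the set of unit vectors in $M^\perp$ at which $m_T>0$, $u_i>0$, and the student's votes other than $i,j,l$ are non-zero and sum to zero. This set is relatively open in the unit sphere of $M^\perp$. It is non-empty, since it contains the direction of $v_0+\tau\xi$ for $\xi$ in the common face and small $\tau>0$. Second, fix $\xi_+\in U_J$ and $\xi_-\in U_{J'}$. Then $\ell(\xi_+)>0>\ell(\xi_-)$, and $h_j,h_l$ have opposite signs at each of $\xi_\pm$.

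*Step 3. The plane $M$ can be bypassed.*

Choose $y_n\in R_0$ with $y_n\to y^*$. By general position, $y_n\notin M$. Since $\dim M^\perp=d-2\ge2$, the set $W$ contains two independent vectors. Thus the vectors $z\in M^\perp$ for which $\langle z,\cdot\rangle$ takes both signs on $W$ form a non-empty open subset of $M^\perp$. Choose one with $\langle z,y_n\rangle\ne0$ for all $n$. Passing to a subsequence, and changing the sign of $z$ if necessary, we have $\langle z,y_n\rangle>0$.

Let $\tilde y_n$ maximize $\langle y,t^i+y^*\rangle$ on the compact set
$$\{y\in R:\langle z,y\rangle\ge\langle z,y_n\rangle\}.$$
Then $\tilde y_n\notin M$. This set contains $y_n$, and $y^*$ is the unique maximizer of the same function on $R$. Hence $\tilde y_n\to y^*$.

Choose $w\in W$ with $\langle z,w\rangle>0$ and $\langle\tilde y_n,w\rangle\ne0$ for all $n$. For large $n$, one of the two choices $\xi_n\in\{\xi_+,\xi_-\}$ makes
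$$\tau_n=-\langle\tilde y_n,w\rangle/\langle\tilde y_n,\xi_n\rangle$$
positive. Moreover $\tau_n\to0$, because $\langle y^*,w\rangle=0$. The vector $v_n=w+\tau_n\xi_n$ is orthogonal to $\tilde y_n$. The votes $j$ and $l$ cancel at $v_n$, and $v_n\to w$, so $v_n\in\Omega$ for large $n$. Finally,
$$\langle z,v_n\rangle\to\langle z,w\rangle>0,\qquad\langle t^i+y^*,v_n\rangle\to u_i(w)>0 .$$
By Step 1, a small rotation of $\tilde y_n$ towards $v_n$ stays in $R$ and increases both $\langle z,\cdot\rangle$ and $\langle\cdot,t^i+y^*\rangle$. This contradicts the choice of $\tilde y_n$. Therefore $y^*=t^i$. ■

**Proof of Theorem 2.3:** Suppose that $A$ is non-empty, closed and invariant, and that $T\notin A$. Lemma A.2 gives a state in $A$ with $N=0$. Apply Lemma A.3 for $i=1,\dots,K$ in turn, each time choosing a point of $R_0$ close to $t^i$. This produces states of $A$ arbitrarily close to $T$. Since $A$ is closed, $T\in A$, a contradiction. ■

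### A.3 Estimates near the teacher

**Proof of Lemma 2.4:** By Lemma A.1, $\Pi_i$ meets the wall of $t^i$ in a non-empty relatively open set. Hence $b_i>0$.

On $\Pi_i$ we have $g_T=\operatorname{sgn}u_i$. A student with zero error must therefore contain every $t^i$, and so equals $T$. Since $\varepsilon$ is continuous and the state space is compact, it suffices to prove all the estimates for small $D$. Assume that $D<\delta$ is small, and label the student so that the angle between $x^i$ and $t^i$ is $\theta_i$.

We have $|h_j-u_j|\le D$ for all $j$, so $|m_X|\le D$ on a mistake. Thus each vector turns by at most $\arcsin D\le2D$ in one step, and no $\theta_i$ increases by more than $2D$. Let $B$ be the set of inputs with $|u_j|\le2D$ for at least two indices. Then $\nu(B)\le CD^2$.

Every mistake lies in one of the sets $\Lambda_i=\{h_iu_i<0\}$, and $|h_i|,|u_i|\le D$ on $\Lambda_i$. If $v\in\Lambda_i\setminus B$, then for $j\ne i$ the number $h_j(v)$ has the sign of $u_j(v)$, and $|h_j(v)|>D$. Consequently, outside $B$ the set of mistakes is the disjoint union of the sets $\Gamma_i=\Lambda_i\cap\Pi_i$. On $\Gamma_i\setminus B$, both rules move $x^i$ alone.

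Fix $i$ and write $\theta=\theta_i$. For $v\in\Lambda_i$, the angle $\theta'$ between $t^i$ and the image of $x^i$ under (1) satisfies
$$\cos\theta'=(\cos\theta-h_iu_i)/\sqrt{1-h_i^2}\ \ge\ \cos\theta .$$
Put $\Delta_i=\theta-\theta'\ge0$. Then $\theta\Delta_i\ge\cos\theta'-\cos\theta$.

Write $x^i=t^i\cos\theta+e\sin\theta$ and $v=(w+st^i)/\sqrt{1+s^2}$, where $e$ and $w$ are unit vectors orthogonal to $t^i$. In these coordinates
$$d\sigma=\kappa(1+s^2)^{-d/2}\,ds\,d\omega_i(w).$$
With $\beta=\langle e,w\rangle$, the set $\Lambda_i$ is described by $s=-\lambda\beta\tan\theta$, where $0<\lambda<1$. On it,
$$u_i=-\lambda\beta\theta+O(\theta^3),\qquad h_i=(1-\lambda)\beta\theta+O(\theta^3),$$
and therefore
$$\cos\theta'-\cos\theta=\tfrac12(1-\lambda^2)\beta^2\theta^2+O(\theta^4).$$

For $v\in\Lambda_i$, the conditions $v\in\Pi_i$ and $w\in\Pi_i$ are equivalent unless $w$ is within $O(\theta)$ of another teacher wall. Such $w$ have $\omega_i$-measure $O(\theta)$. Integrating over $\lambda$ and $w$ gives, uniformly in $e$,
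$$\sigma(\Gamma_i)=\kappa\theta\int_{\Pi_i}|\beta|\,d\omega_i+O(\theta^2),\qquad\int_{\Gamma_i}\Delta_i\,d\sigma\ge\frac{\kappa\theta^2}{3}\int_{\Pi_i}|\beta|^3\,d\omega_i-O(\theta^3).$$
The coefficient of $\theta$ in the first formula lies between $3b_i$ and $a_i$. Together with $\nu(B)\le CD^2$, this proves (2). The second formula proves (3), since $B$ contributes $O(D^3)$.

Finally, on $\Gamma_i\setminus B$ the new value of $D^3$ is at most $(D-\Delta_i)^3\le D^3-D^2\Delta_i$. On $B$ it is at most $CD^3$. Hence
$$P(D^3)\le D^3-p_-D^2\sum_ib_i\theta_i^2+CD^5 .$$
Since $\sum_i\theta_i^2\ge D^2/K$, this proves (4) for sufficiently small $\rho$. ■
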